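# NONANTICIPATIVITY AND $\mathscr L^1$-MARTINGALES: A DIRECT PROOF OF THE DUALITY THEOREM

Claude

*Autonomous unpublished manuscript*

A short proof is given of the Rockafellar–Wets duality theorem for multistage convex stochastic programs. The hypotheses are the original ones: the cost is a normal convex integrand with a summable bound on its domain, the constraint sets are closed, uniformly bounded and nonanticipative, and the program is strictly feasible. The dual program is solved first, in $\mathscr L^1$, by taking almost sure limits of martingale differences and recentering them. The optimal recourse function then appears as a Lagrange multiplier for the dual. No use is made of singular functionals, dynamic programming, measurable selections or weak compactness.

## 1. Introduction

Random vectors $\xi_1,\dots,\xi_N$ are revealed one at a time, and a decision $x_k$ has to be taken once $\xi_1,\dots,\xi_k$ are known. The aim is to minimize the expectation of a cost $f(\xi,x)$ that is convex in $x=(x_1,\dots,x_N)$. Under the assumptions recalled in Section 2, Rockafellar and Wets [1, Theorem 2] proved that the ban on using future observations can be priced. There is a summable function $\bar p$, with a martingale property, such that every optimal rule minimizes $f(\xi,x)-x\cdot\bar p(\xi)$ separately for almost every $\xi$. Our purpose is to give a simpler proof of their theorem.

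The difficulty lies in the summability of $\bar p$. A separation argument applied to the original program gives only an element of $(\mathscr L^\infty)^*$. In [1] its singular part is isolated by the Yosida–Hewitt decomposition [2] and the subdifferential calculus of [3], and is then removed in an induction that rests on dynamic programming. Flåm [4] later gave duality results without compactness assumptions or induction. The shortest proof that we have seen is that of Pennanen and Perkkiö [5], who treat more general problems (see also [6]). It dispenses with dynamic programming, but retains $(\mathscr L^\infty)^*$, the decomposition and its calculus, a measurable selection argument, and a backward recursion on the singular parts.

We go in the opposite direction. The dual objective is finite and Lipschitz on $\mathscr L^1$, so once the dual program is solved, the Hahn–Banach theorem delivers a primal solution in $(\mathscr L^1)^*=\mathscr L^\infty$ together with the equality of the optimal values. The dual solution is given by one formula, (3.6), and its optimality follows by adding up the inequalities (3.7). Beyond basic integration theory, conditioning and finite-dimensional convexity, the Hahn–Banach theorem is the only result that we quote.

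The closest precedent in method is the work of Evstigneev and Flåm [7] and Evstigneev and Taksar [8], who construct multipliers for constraints in $\mathscr L^\infty$ with the "biting lemma" in place of the Yosida–Hewitt theorem. In [7] this is combined with a regularization of the problem. (Our account of [4, 7, 8] is based on their abstracts.) Neither device is needed here.

Our three lemmas are versions of known facts. Lemma 1 is the form of Komlós' theorem [9] due to Delbaen and Schachermayer [10, Lemma A1.1], and its proof follows their idea. Compactness of this kind has been used for dual problems in finance [11] and for primal stochastic programs [12]. Lemma 2 is a dual form of the use of Jensen's inequality in [5]. Lemma 3 is a variant of the Brezis–Lieb lemma [13] for exponent one. The recentering also has an ancestor, in [1, (4.19)]. What we believe to be new is the proof of Theorem 1, which combines these facts to treat all stages at once, and the resulting route to the duality theorem.

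## 2. Formulation

The setting is that of [1]. We write $\xi=(\xi_1,\dots,\xi_N)\in\mathbf R^\nu$ and $x=(x_1,\dots,x_N)\in\mathbf R^n$, with blocks $\xi_k\in\mathbf R^{\nu_k}$ and $x_k\in\mathbf R^{n_k}$. Subscripts on vectors always indicate blocks. The projection on the first $k$ blocks is $P_k$, and $B$ is the closed Euclidean unit ball.

**A. The probability space.** Let $\sigma$ be a Borel probability measure on a Borel set $\Xi\subset\mathbf R^\nu$, and let $\mathscr L^1_n$, $\mathscr L^\infty_n$ be the corresponding spaces of $\mathbf R^n$-valued functions, paired by $\langle x,p\rangle=\mathbf E\{x\cdot p\}$. Let $\mathbf E_k$ denote conditional expectation given $P_k\xi$. As in [1], it is computed from a regular conditional probability, which for almost every $\xi$ is carried by the fibre $\{\eta\in\Xi\mid P_k\eta=P_k\xi\}$. Thus $\mathbf E_N$ is the identity and $\mathbf E_k\mathbf E_l=\mathbf E_{\min(k,l)}$.

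**B. Recourse functions and multipliers.** A function $x\in\mathscr L^\infty_n$ is *nonanticipative* if, off a null set, each $x_k$ depends only on $P_k\xi$. A function $p\in\mathscr L^1_n$ is an *$\mathscr L^1$-martingale* if $\mathbf E_k(p_k,\dots,p_N)=0$ for all $k$. These functions form the subspaces

$$\mathcal N_\infty=\{x\in\mathscr L^\infty_n\mid \mathbf E_kx_k=x_k\text{ for all }k\},\qquad \mathcal M_1=\{p\in\mathscr L^1_n\mid \mathbf E_kp_k=0\text{ for all }k\}.$$

For $x\in\mathscr L^\infty_n$ we have

$$x\in\mathcal N_\infty\iff\langle x,p\rangle=0\ \text{ for all }p\in\mathcal M_1.\tag{2.1}$$

Indeed, if $x\in\mathcal N_\infty$ and $p\in\mathcal M_1$, then $\mathbf E\{x_k\cdot p_k\}=\mathbf E\{x_k\cdot\mathbf E_kp_k\}=0$. Conversely, the blocks $p_k=x_k-\mathbf E_kx_k$ define an element of $\mathcal M_1$ with $\langle x,p\rangle=\mathbf E|p|^2$.

**C. The objective function.** The cost $f:\Xi\times\mathbf R^n\to\,]-\infty,+\infty]$ is a *normal convex integrand*. This means that each $f(\xi,\cdot)$ is proper, convex and lower semicontinuous, and that there is a countable family $U$ of measurable functions $u$, with $f(\cdot,u(\cdot))$ measurable, whose values at each $\xi$ include a dense subset of

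$$D(\xi)=\{x\mid f(\xi,x)<+\infty\}.$$

We assume that the sets $D(\xi)$ are closed and that, for a constant $\beta$ and a summable function $\mu:\Xi\to\mathbf R$,

$$D(\xi)\subset\beta B,\qquad |f(\xi,x)|\le\mu(\xi)\quad\text{for }x\in D(\xi).\tag{2.2}$$

The conjugate integrand is $f^*(\xi,v)=\sup_x\{x\cdot v-f(\xi,x)\}$. For any integrand $g$ we put $I_g(y)=\mathbf E\{g(\xi,y(\xi))\}$.

**D. Nonanticipative feasibility.** We assume that $D$ is *nonanticipative*: for each $k$, the set $P_kD(\xi)$ depends only on $P_k\xi$.

**E. The two programs.** The stochastic program and its dual are

$$\mathrm P\qquad\text{minimize } I_f\text{ on }\mathcal N_\infty,$$

$$\mathrm D\qquad\text{maximize } -I_{f^*}\text{ on }\mathcal M_1.$$

Program P is *strictly feasible* if $\tilde x(\xi)+\varepsilon B\subset D(\xi)$ almost surely for some $\tilde x\in\mathcal N_\infty$ and $\varepsilon>0$.

## 3. The support function

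Assumptions A–D are in force throughout this section. We compare $f^*$ with the support function of the constraint set,

$$h(\xi,v)=\sup\{x\cdot v\mid x\in D(\xi)\}.$$

With the argument $\xi$ suppressed, the definitions and (2.2) give

$$h(0)=0,\qquad|h(v)-h(w)|\le\beta|v-w|,\qquad|f^*(v)-h(v)|\le\mu,\tag{3.1}$$

$$f^*(v+w)\le f^*(v)+h(w)\le f^*(v)+\beta|w|.\tag{3.2}$$

In particular $f^*(\xi,\cdot)$ is finite and continuous. A proper lower semicontinuous convex function on $\mathbf R^n$ equals its biconjugate [14, Theorem 12.2], so

$$f(\xi,x)=\sup\{x\cdot v-f^*(\xi,v)\mid v\in\mathbf Q^n\}.\tag{3.3}$$

Measurability is routine. The supremum defining $f^*$ may be restricted to the relative interior of $D(\xi)$, where $f(\xi,\cdot)$ is relatively continuous. It therefore equals the supremum over the points $u(\xi)$, $u\in U$. Hence $f^*(\cdot,v)$ is measurable, and so is $h(\cdot,v)=\lim_j f^*(\cdot,jv)/j$. By (3.1) and (3.2), $I_{f^*}$ and $I_h$ are finite, convex and $\beta$-Lipschitz on $\mathscr L^1_n$. By (3.3) and the bound $f\ge-\mu$, $I_f$ is well defined on $\mathscr L^\infty_n$, with values in $]-\infty,+\infty]$.

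**Lemma 1.** *If $(y^j)$ is a bounded sequence in $\mathscr L^1_m$, there are $\hat y^j\in C_j=\operatorname{conv}\{y^i\mid i\ge j\}$ that converge almost surely to a summable function.*

**Proof.** Passing to such convex combinations can be iterated, includes passing to a subsequence, and preserves norm bounds and almost sure convergence. We may therefore treat in turn the $2m$ sequences of positive and negative parts of the coordinates, each time applying the same weights to all of them. So let $y^j$ be scalar and nonnegative.

The numbers $a_j=\inf\{\mathbf Ee^{-y}\mid y\in C_j\}$ increase to a limit $a\le1$. Choose $\hat y^j\in C_j$ with $\mathbf Ee^{-\hat y^j}\le a_j+1/j$. For $i\ge j$,

$$\mathbf E\big(e^{-\hat y^i/2}-e^{-\hat y^j/2}\big)^2=\mathbf Ee^{-\hat y^i}+\mathbf Ee^{-\hat y^j}-2\,\mathbf Ee^{-(\hat y^i+\hat y^j)/2}\le a-a_j+2/j.$$

Thus $e^{-\hat y^j/2}$ converges in $\mathscr L^2$, and a subsequence of $(\hat y^j)$ converges almost surely in $[0,+\infty]$. The limit is summable by Fatou's lemma. ∎

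The next lemma is the only place where the nonanticipativity of $D$ is used.

**Lemma 2.** *If $y\in\mathscr L^1_n$ and $y_l=0$ for all $l>k$, then $I_h(\mathbf E_ky)\le I_h(y)$.*

**Proof.** On vectors of the form $(v_1,\dots,v_k,0,\dots,0)$, the function $h(\xi,\cdot)$ is the support function of $P_kD(\xi)$. It is therefore one and the same finite convex function for all $\xi$ in a fibre of $P_k$. Jensen's inequality for the conditional probability on that fibre gives $h(\cdot,\mathbf E_ky)\le\mathbf E_k\{h(\cdot,y)\}$ almost surely. Now take expectations. ∎

**Lemma 3.** *Let $g$ be either $f^*$ or $h$. If $y,z^j\in\mathscr L^1_n$ and $z^j\to0$ almost surely, then*

$$I_g(y+z^j)=I_g(y)+I_h(z^j)+o(1)\qquad(j\to\infty).$$

**Proof.** The functions $g(y+z^j)-h(z^j)$ converge almost surely to $g(y)$. By (3.1) their absolute values are at most $\mu+\beta|y|$. Apply the dominated convergence theorem. ∎

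**Theorem 1.** *Under assumptions A–D, for every norm-bounded sequence $(p^j)$ in $\mathcal M_1$ there is $\bar p\in\mathcal M_1$ such that*

$$I_{f^*}(\bar p)\le\limsup_j I_{f^*}(p^j).\tag{3.4}$$

**Proof.** Apply Lemma 1 to the bounded sequence $(\mathbf E_1p^j,\dots,\mathbf E_Np^j)$. The corresponding convex combinations of the $p^j$ stay in $\mathcal M_1$, and by convexity they do not increase the right side of (3.4). We may thus suppose that

$$\mathbf E_kp^j=r^k+z^{j,k},\qquad r^k\in\mathscr L^1_n,\qquad z^{j,k}\to0\ \text{ a.s. as }j\to\infty,\tag{3.5}$$

for $k=1,\dots,N$. Each $\mathbf E_kp^j$ is a measurable function of $P_k\xi$ whose blocks $k,\dots,N$ vanish. The same is then true of $r^k$ and $z^{j,k}$. In particular $r^1=z^{j,1}=0$.

Put $s^k=r^k-\mathbf E_kr^{k+1}$ for $k<N$, and define

$$\bar p=\sum_{k=1}^{N-1}\big(r^{k+1}-\mathbf E_kr^{k+1}\big)=r^N+\sum_{k=1}^{N-1}s^k.\tag{3.6}$$

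Each term $r^{k+1}-\mathbf E_kr^{k+1}$ lies in $\mathcal M_1$, because $\mathbf E_l$ annihilates it when $l\le k$, and its $l$-th block is zero when $l>k$. Hence $\bar p\in\mathcal M_1$.

By (3.5),

$$\mathbf E_kz^{j,k+1}=\mathbf E_kp^j-\mathbf E_kr^{k+1}=s^k+z^{j,k}.$$

Lemma 2, followed by Lemma 3 with $g=h$, therefore gives

$$I_h(z^{j,k+1})\ \ge\ I_h(s^k+z^{j,k})\ =\ I_h(s^k)+I_h(z^{j,k})+o(1).\tag{3.7}$$

Adding these inequalities for $k=1,\dots,N-1$, we obtain $I_h(z^{j,N})\ge\sum_kI_h(s^k)+o(1)$. Since $p^j=r^N+z^{j,N}$, Lemma 3 with $g=f^*$ now yields

$$\begin{aligned}I_{f^*}(p^j)&=I_{f^*}(r^N)+I_h(z^{j,N})+o(1)\\&\ge I_{f^*}(r^N)+\sum_{k=1}^{N-1}I_h(s^k)+o(1)\ \ge\ I_{f^*}(\bar p)+o(1),\end{aligned}$$

where the last step uses (3.2) and (3.6). ∎

An example shows what the corrections $s^k$ do. Let $N=2$, let $\xi_1$ be constant and $\xi_2$ uniform on $]0,1[$, and let $f(\xi,x)=-x_1$ on $D(\xi)=[-1,1]^2$. Then $f^*(\xi,v)=|v_1+1|+|v_2|$, and every $p^j=(j\mathbf 1_{\{\xi_2<1/j\}}-1,\,0)$ solves D. The almost sure limit $r^2=(-1,0)$ is not in $\mathcal M_1$. The term $s^1=(1,0)$ restores the lost mass and gives the solution $\bar p=0$.

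## 4. Basic duality results

We can now prove [1, Theorem 2].

**Theorem 2** (Rockafellar and Wets). *Let $f$ be a normal convex integrand whose domain multifunction $D$ is closed valued, uniformly bounded and nonanticipative. Assume that $|f(\xi,x)|\le\mu(\xi)$ for all $x\in D(\xi)$, with $\mu$ summable, and that* P *is strictly feasible. Then* P *and* D *both have optimal solutions, and*

$$\operatorname{Min}\mathrm P=\operatorname{Max}\mathrm D.$$

**Proof.** By the definition of $f^*$ and (2.1),

$$I_f(x)+I_{f^*}(p)\ge\langle x,p\rangle=0\qquad\text{for }x\in\mathcal N_\infty,\ p\in\mathcal M_1.\tag{4.1}$$

It suffices to find a pair for which equality holds.

Strict feasibility and (3.1) give, almost surely, $f^*(v)\ge\tilde x\cdot v+\varepsilon|v|-\mu$ for all $v$. Hence, by (2.1),

$$I_{f^*}(p)\ge\varepsilon\|p\|_1-\mathbf E\mu\qquad\text{for }p\in\mathcal M_1.$$

A minimizing sequence for $I_{f^*}$ on $\mathcal M_1$ is therefore bounded, and Theorem 1 provides a minimizer $\bar p$.

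Since $I_{f^*}$ is convex and $\beta$-Lipschitz, its directional derivative

$$\rho(y)=\inf_{t>0}\frac{I_{f^*}(\bar p+ty)-I_{f^*}(\bar p)}{t}$$

is sublinear on $\mathscr L^1_n$, with $|\rho(y)|\le\beta\|y\|_1$. It is nonnegative on $\mathcal M_1$. By the Hahn–Banach theorem, the zero functional on $\mathcal M_1$ extends to a linear functional on $\mathscr L^1_n$ majorized by $\rho$. This extension is continuous, so it is represented by some $\bar x\in\mathscr L^\infty_n$. Then $\bar x\in\mathcal N_\infty$ by (2.1), and

$$\langle\bar x,y\rangle\le I_{f^*}(\bar p+y)-I_{f^*}(\bar p)\qquad\text{for all }y\in\mathscr L^1_n.$$

Take $y=\mathbf 1_A(v-\bar p)$, with $v\in\mathbf Q^n$ and $A\subset\Xi$ an arbitrary Borel set. It follows that, almost surely,

$$\bar x\cdot v-f^*(v)\le\bar x\cdot\bar p-f^*(\bar p)\qquad\text{for all }v\in\mathbf Q^n.$$

By (3.3), the supremum of the left side is $f(\bar x)$. Integration gives $I_f(\bar x)+I_{f^*}(\bar p)\le\langle\bar x,\bar p\rangle=0$, so equality holds in (4.1). ∎

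The optimality conditions of [1] follow in the usual way.

**Corollary.** *Under the hypotheses of Theorem 2, the following are equivalent for $\bar x\in\mathscr L^\infty_n$:*

(a) *$\bar x$ solves* P;

(b) *$\bar x\in\mathcal N_\infty$ and, for some $\bar p\in\mathcal M_1$, the point $\bar x(\xi)$ almost surely minimizes $f(\xi,x)-x\cdot\bar p(\xi)$ over $x\in\mathbf R^n$;*

(c) *for some $\bar p\in\mathcal M_1$, the pair $(\bar x,\bar p)$ is a saddle point of $L(x,p)=I_f(x)-\langle x,p\rangle$ on $\mathscr L^\infty_n\times\mathcal M_1$.*

**Proof.** If (a) holds and $\bar p$ solves D, the nonnegative function $f(\bar x)+f^*(\bar p)-\bar x\cdot\bar p$ has expectation zero by Theorem 2. This gives (b). Integration and (2.1) lead from (b) to (c).

If (c) holds, then $I_f(\bar x)-\langle\bar x,p\rangle\le L(x,\bar p)=I_f(x)$ for all $p\in\mathcal M_1$ and $x\in\mathcal N_\infty$. Taking $x=\tilde x$ shows that $\langle\bar x,\cdot\rangle$ is bounded below on the subspace $\mathcal M_1$, and hence vanishes there. So $\bar x\in\mathcal N_\infty$ by (2.1), and the same inequality gives (a). ∎
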